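# Sleeping Dueling Bandits Obey the Szemerédi–Trotter Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sleeping dueling bandits, a learner is shown a subset of $K$ totally ordered items in each round, duels two of them, and competes with the best available item. With minimum preference gap $\Delta$, the optimal regret is known to be of order $K\log T/\Delta$ when the subset never changes, and $K^2\log T/\Delta$ when it is arbitrary. We determine the coefficient of $\log T$, up to a constant factor, for every number $M$ of distinct subsets. For comparable gaps and $M\le K^2$, the regret is $\Theta\big(((KM)^{2/3}+K)\log T/\Delta\big)$. Unequal gaps add one explicit term.

The upper bound rests on a new extremal theorem. If each of $M$ subsets of a $K$-element ordered set is an antichain in the order learned by sorting the earlier subsets, then their total size is $O((KM)^{2/3}+K+M)$. This contains the Szemerédi–Trotter incidence theorem, and its proof uses no geometry.

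## 1 Introduction

A dueling bandit learner chooses two of $K$ items in each round and observes a noisy comparison between them. If all preference gaps are at least $\Delta$, the optimal regret against the best item is of order $K\log T/\Delta$ [2, 3].

Saha and Gaillard [1] introduced the *sleeping* version, in which only a subset of the items, here called a *menu*, is available in each round. They showed that the regret can rise to order $K^2\log T/\Delta$. No such increase occurs with numerical rewards [4]. Their hard sequence shows every pair of items as a separate menu, and they emphasize that regret should adapt when the sequence is easier.

Suppose that only $M$ different menus occur. Testing the winner of each menu against its other items takes up to $K\min\{M,K\}$ pairwise tests. A learner can do better by transitivity: if it has learned $a\succ b$ in one menu and $b\succ c$ in another, it need not test $a$ against $c$. We determine how much this saves. For gaps between $\Delta$ and $\kappa\Delta$, the optimal worst-case regret as $T\to\infty$ is

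$$
\Theta\Big(\Phi\,\frac{\log T}{\Delta}\Big),\qquad
\Phi:=\min\{(KM)^{2/3},K^2\}+K\min\{\kappa,\sqrt M,\sqrt K\}. \tag{1}
$$

| Coefficient of $\log T/\Delta$ | $M=1$ | $M=\sqrt K$ | $M=K$ | $M=K^2$ |
|---|---|---|---|---|
| Testing winners directly | $K$ | $K^{3/2}$ | $K^2$ | $K^2$ |
| Optimal, $\kappa\ge\sqrt K$ | $K$ | $K^{5/4}$ | $K^{3/2}$ | $K^2$ |
| Optimal, $\kappa=O(1)$ | $K$ | $K$ | $K^{4/3}$ | $K^2$ |

The paper makes four contributions.

**1.** We prove the lower bound in (1) (Thm. 1, Sec. 3). In the main construction, items are points of the plane and menus are lines, shown in order of slope.

**2.** We prove that no other set system hides more from transitivity, up to a constant factor (Thm. 3, Sec. 4). This order-theoretic extension of the Szemerédi–Trotter theorem is the main technical result. It also gives a tight bound for online reachability preservers in growing acyclic graphs.

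**3.** We give a deterministic fixed-confidence algorithm, `SlDB-Sort` (Thm. 6, Sec. 5). Over $H$ periods of constant availability, it duels only $O((KH)^{2/3}+K\log K)$ distinct pairs.

**4.** We give a polynomial-time algorithm, `SlDB-Plan`, that attains (1) without knowing $M$, $\Delta$ or $\kappa$ (Thm. 7, Sec. 6).

**Related Works.** Gaillard, Saha and Dan [5] obtained gap-free $\sqrt T$ regret for sleeping dueling bandits under a stronger ordering assumption. Neither that work nor [1] quantifies what transitivity transfers between menus. Guessing a winner cheaply and then verifying it, as in Sec. 6, is a known principle; see Karnin [6].

Without noise, finding the best item of every menu is the *set maxima* problem. If all menus are known and any two items may be compared, $O(K\log(2+M/K))$ expected comparisons suffice [7]; see [8] for a recent deterministic bound. Here menus arrive online and comparisons must stay inside the current menu, which makes the problem polynomially harder. The insertion rule of Sec. 5 is Fredman's idea [9].

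Szemerédi and Trotter [10] bounded the number of incidences between $K$ points and $M$ lines by $O((KM)^{2/3}+K+M)$. We use Elekes's example [11] of its tightness. Pach and Tardos [12] proved a matrix version: an $n\times n$ zero–one matrix with no positive orthogonal cycle has $O(n^{4/3})$ ones. Thm. 3 excludes only a subfamily of those cycles.

The closest combinatorial work is by Bodwin, Hoppenworth and Trabelsi [14]. Our set systems are the acyclic case of their ordered path systems of infinite bridge girth. A lower bound of order $(KM)^{2/3}$ for these systems is known and goes back to Coppersmith and Elkin [13]. The best earlier upper bound we are aware of is $O(\min\{K\sqrt M,M\sqrt K\}+K+M)$. At $M=K$ this left a gap between $K^{4/3}$ and $K^{3/2}$, which Thm. 3 closes.

## 2 Problem Formulation

**Notations.** We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\log$ for the natural logarithm. The Bernoulli divergence is $\mathrm{kl}$. Hidden constants are absolute unless stated otherwise. In a partial order, a *chain* is a set of pairwise comparable elements, and an *antichain* is a set of pairwise incomparable ones.

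**Setup.** We use the model of [1]. In round $t$, the learner sees a nonempty menu $S_t\subseteq[K]$ and chooses $x_t,y_t\in S_t$, possibly equal. It then observes a Bernoulli variable of mean $P(x_t,y_t)$. The unknown matrix satisfies $P(i,j)+P(j,i)=1$, and we put $\Delta(i,j)=P(i,j)-1/2$.

For $\Delta>0$ and $1\le\kappa\le1/(2\Delta)$, let $\mathcal P(\Delta,\kappa)$ be the class of matrices for which some total order $\succ$ satisfies

$$
\Delta\le\Delta(i,j)\le\kappa\Delta\qquad\text{whenever } i\succ j .
$$

Every matrix with a strict total order belongs to such a class.

The sequence $\mathcal S_T=(S_1,\dots,S_T)$ is fixed in advance, except in Thm. 6, where it may be adaptive. It contains at most $M$ distinct menus, which may recur in any pattern. A *phase* is a maximal run of rounds with the same menu.

**Objective.** With $i_t^*$ the best item of $S_t$, the regret is

$$
R_T=\sum_{t=1}^T\frac{\Delta(i_t^*,x_t)+\Delta(i_t^*,y_t)}2 .
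$$

Algorithms may know $T$. An algorithm is *no-regret* if $\sup_{\mathcal S_T}\mathbf E[R_T]=O(T^{3/4})$ for every $P\in\mathcal P(\Delta,\kappa)$, with a constant that may depend on $P$. This is weaker than the usual consistency requirement.

## 3 Lower Bound

The hard menus are those about which the earlier menus reveal nothing.

**Definition (Fresh sequence).** Let $A_1,\dots,A_M$ be subsets of a linearly ordered set. Let $Q_m$ be the transitive closure of the relations $u<v$ for which $u,v\in A_r$ for some $r<m$. The sequence is *fresh* if every $A_m$ is an antichain of $Q_m$.

In a fresh sequence, two items lie together in at most one set. Deleting items or sets preserves freshness.

**Theorem 1 (Lower bound).** *There is an absolute $c>0$ with the following property. For all $K$, $M$, $\kappa$ and $\Delta\le1/4$, there are $P\in\mathcal P(\Delta,\kappa)$ and a list of at most $M$ menus such that, when these menus are shown in consecutive phases of equal length, every no-regret algorithm satisfies*

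$$
\liminf_{T\to\infty}\frac{\mathbf E[R_T]}{\log T}\ge\frac{c\,\Phi}{\Delta}.
$$

*This holds even if the algorithm knows $\Delta$, $\kappa$ and the whole sequence in advance.*

**Proof (sketch).** In a fresh menu, any item can be moved to the top without changing a comparison inside an earlier menu. Each losing item therefore needs $\Omega(\log T/\Delta^2)$ duels of its own. Lem. 2 supplies large fresh sequences and gives the first term of $\Phi$. For the second term, one group of weak items faces a succession of strong winners. The learner must either test the group against every winner or pay for duels inside the group. The full proof is in Appendix A. ∎

**Lemma 2 (Lines are fresh).** *Order finitely many points of the plane by abscissa, and finitely many distinct non-vertical lines by increasing slope, breaking ties arbitrarily. Then the sets of points on the successive lines form a fresh sequence.*

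**Remark 1.** The sequence of all pairs used in [1] is fresh, and it corresponds to the endpoint $M\asymp K^2$. The sequences in Thm. 1 have at most $M$ phases, so the bound also applies when one counts changes of menu.

## 4 An Incidence Theorem for Orders

**Theorem 3 (Size of fresh sequences).** *Every fresh sequence of $M$ subsets of a $K$-element ordered set satisfies*

$$
\sum_{m=1}^M|A_m|\le10^6(KM)^{2/3}+2K+2M .
$$

**Proof (sketch).** Pass to the subsystem with the largest ratio $\Lambda$ between its size and $(KM)^{2/3}$, after subtracting the linear terms. Let $d$ be its average degree, and split its sets into an early half and a late half. We count long chains in the order generated by the early sets.

A random walk shows that there are $\Omega(d)$ choices per item of such a chain. On the other hand, the items above and below the middle of a chain meet disjoint families of late sets, because late sets are antichains. Applying this repeatedly, together with the maximality of $\Lambda$, leaves only $O(d/\Lambda^3)$ choices per item. Hence $\Lambda=O(1)$. The full proof is in Appendix B. ∎

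**Corollary 4.** *Let $a\ge1$. If every set of a fresh sequence on $K$ items has size at least $\max\{a,2\}$, then the total size is $O(K^2/a^2+K)$.*

**Remark 2 (Szemerédi–Trotter).** Lem. 2 and Thm. 3 together prove the Szemerédi–Trotter theorem, after a rotation that makes all lines non-vertical. The only fact used about the plane is that a path made of shallower segments cannot keep up with a steeper line.

**Remark 3 (Online reachability preservers).** Consider a directed acyclic graph on $n$ vertices, to which an adversary may add edges while keeping it acyclic. A total of $p$ reachable pairs arrive online. Connect each pair by a path that buys the fewest new edges.

The tails of the new edges on this path were pairwise unreachable through bought edges, since otherwise a new edge could be skipped. Afterwards they form a chain. These sets of tails are therefore fresh for a topological order of the final graph. By Thm. 3 and the trivial bound $n^2$, only $O((np)^{2/3}+n)$ edges are bought.

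For $p\le n^2$ this is tight: reveal the lines of Appendix A one at a time as paths, and request their endpoints. Smaller bounds are possible when the whole graph is known in advance [15].

## 5 `SlDB-Sort`: A Fixed-Confidence Algorithm

Both algorithms use one standard sequential *test* per pair, with a parameter $\eta\in(0,1)$. In stage $r=1,2,\dots$, the test duels the pair $\lceil2\cdot4^r\log(4r^2/\eta)\rceil$ times. It stops and declares the empirical winner if that stage's mean is at least $2^{-r}$ away from $1/2$. A test may be paused and resumed, and is never repeated.

**Lemma 5.** *With probability at least $1-\eta$, the test of $\{i,j\}$ declares the correct winner within $O\big(\Delta(i,j)^{-2}\log(1/(\eta\Delta))\big)$ duels.*

We then call the test *accurate*. Let $Q$ be the transitive closure of the results of the finished tests. Let $\mathrm{top}(S)$ be the set of items of $S$ that are not below another item of $S$ in $Q$. This set is an antichain. If inaccurate tests create a cycle, the algorithms may behave arbitrarily.

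**Main ideas.** Only the items of $\mathrm{top}(S)$ can win the menu $S$. The algorithm sorts all of them, although it needs only their maximum. The sorted sets then form a fresh sequence, so Thm. 3 bounds their total size. Inserting each item at its predicted position makes the cost of sorting linear in that size, apart from one global term $O(K\log K)$.

> **Algorithm 1: `SlDB-Sort`**
>
> **Input:** $\delta\in(0,1)$. Tests use $\eta=\delta/K^2$.
>
> At the start of each phase, with menu $S$, pause any running test and do the following.
> 1. Set $A=\mathrm{top}(S)$. Let the chain $C$ consist of one item of $A$.
> 2. While $C\ne A$:
>    - Take $x\in A\setminus C$. Among the $|C|+1$ insertion slots of $C$, choose a median slot for $x$ under the uniform distribution on the linear extensions of $Q$.
>    - Finish the tests of $x$ against the at most two items that border this slot.
>    - If the results place $x$ in this slot, add $x$ to $C$.
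> 3. For the rest of the phase, play $(w,w)$, where $w$ is the best item of $C$.

**Theorem 6 (Fixed-confidence regret).** *Let $P\in\mathcal P(\Delta,\kappa)$, and let the menus be chosen adaptively. With probability at least $1-\delta$, the following holds for all $T$. If the first $T$ rounds contain $H$ phases, then `SlDB-Sort` duels $O(N_H)$ distinct pairs of different items, and*

$$
R_T=O\Big(\frac{\kappa N_H}{\Delta}\log\frac K{\delta\Delta}\Big),
\qquad N_H:=\min\{(KH)^{2/3}+K\log K,\ K^2\}.
$$

The proof is in Appendix C.

**Remark 4.** For $\kappa=O(1)$ and $\delta=1/T$, this matches Thm. 1 once $H\ge\sqrt K\log^{3/2}K$, and it has no further additive term. Computing the median slot requires counting linear extensions. Ordinary binary insertion runs in polynomial time and loses a factor $O(\log K)$.

## 6 `SlDB-Plan`: An Expected Regret Algorithm

Thm. 6 counts phases rather than distinct menus, and it multiplies the whole bound by $\kappa$. The second algorithm removes both losses.

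**Main ideas.** A few pilot duels suggest the winner $w$ of a menu and the sizes of its gaps. Suppose that an antichain $A$ trails $w$ by about $g$, and that the smallest gap in the menu is about $D$. There are two ways to confirm that $w$ beats all of $A$.

- A *star* tests $w$ against each item of $A$, at a regret of order $\log T/g$ per item.
- A *path* tests consecutive items of $\{w\}\cup A$, at a regret of order at most $g\log T/D^2$ per item.

A path may cost more, but it turns $A$ into a chain that later menus can use. The algorithm chooses a path only for large antichains, whose total size is bounded by Cor. 4. It also verifies each menu after a random delay, so that two verifications rarely overlap.

> **Algorithm 2: `SlDB-Plan`**
>
> **Input:** $T\ge3$. Put $\ell=\log T$, $n_0=\lceil\sqrt\ell\rceil$, $L=\lceil\ell^2\rceil$ and $B=\lceil\ell\rceil$. Tests use $\eta=1/(K^2T)$. Each new menu $S$ draws $b_S$ independently and uniformly from $[B]$.
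>
> In a round with menu $S$, apply the first applicable rule.
> 1. If a pair in $S$ has had fewer than $n_0$ *pilot* duels, play the first such pair. Pilot duels are not used by the tests. All other rounds are called *free*.
> 2. In the first $(b_S-1)L$ free rounds of $S$, play $(w,w)$, where $w$ wins the most pilot majorities in $S$.
> 3. Compute the plan of $S$ if it has none. If a test in the plan is unfinished, continue that test.
> 4. If $|\mathrm{top}(S)|>1$, continue any unfinished test inside $S$.
> 5. Play the unique item of $\mathrm{top}(S)$ against itself.
>
> **The $m$-th plan to be computed**, for a menu $S$. The plan is empty if $|S|=1$ or if the pilot majorities do not form a strict total order on $S$. Otherwise, let $w$ be the pilot winner. Let $g_{ij}$ be the absolute pilot gap of $\{i,j\}$, rounded down to a power of two, and let $D$ be its minimum over pairs in $S$.
>
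> For each value $g$ taken by $g_{wj}$, put $\rho=g/D$ and $A=\mathrm{top}(\{j\in S\setminus\{w\}:g_{wj}=g\})$. If
> $$m\le K^2,\qquad \rho^2\le\min\{m,K\},\qquad |A|>(\rho^2K^2/m)^{1/3}, \tag{2}$$
> add to the plan the consecutive pairs of $\{w\}\cup A$ in the pilot order (a path). Otherwise add the pairs $\{w,j\}$ for $j\in A$ (a star).

**Theorem 7 (Expected regret).** *For every $P\in\mathcal P(\Delta,\kappa)$, every $T\ge3$ and every sequence with at most $M$ distinct menus, `SlDB-Plan` satisfies*

$$
\mathbf E[R_T]\le O\Big(\frac{\Phi\log T}{\Delta}\Big)+\mathrm{poly}(K,M,1/\Delta).
$$

The proof is in Appendix D. The last term does not depend on $T$, and we have not optimized it. Since $M\le2^K$, the algorithm is no-regret. Thms. 1 and 7 together prove (1).

## 7 Conclusion and Perspective

The price of changing availability in dueling bandits is an incidence count. With comparable gaps, up to $\sqrt K$ menus cost only a constant factor more than one menu. Beyond that, the regret grows as $(KM)^{2/3}$, and it reaches the quadratic bound of [1] only at $M\asymp K^2$.

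**Future Works.** We do not know whether Thm. 7 holds when recurring menus are interleaved by an adaptive adversary, or how small its additive term can be made. It would also be interesting to apply the chain-counting argument to other path systems, such as those behind distance preservers [13].

# Supplementary Material

## A Appendix for Sec. 3

### A.1 Proof of Lem. 2

Suppose that two points $u<v$ on a line of slope $a$ are joined by an increasing sequence of points, with each consecutive pair on an earlier line. Every step moves strictly to the right with slope at most $a$. The slope from $u$ to $v$ is a weighted average of these slopes, so all of them equal $a$. The first step then lies on the line of slope $a$ through $u$. That is the current line, a contradiction. ∎

### A.2 Proof of Thm. 1

Replacing $\kappa$ by $\max\{1,\kappa/2\}$ changes $\Phi$ by a factor of at most two, so we may assume $\kappa\Delta\le1/4$. Rounds left over after dividing $T$ into equal phases go to the last phase. Let $n_{ij}$ be the expected number of duels of $\{i,j\}$ under $P$.

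**Change of measure.** Let $P'\in\mathcal P(\Delta,\kappa)$ have the same absolute gaps as $P$, but a different winner in the $m$-th menu. Let $F$ be the set of pairs that are reversed in $P'$ and lie inside one of the first $m$ menus. We claim that, for all large $T$,

$$
\sum_{\{i,j\}\in F}n_{ij}\,\Delta(i,j)^2\ge\frac{\log T}{80}. \tag{3}
$$

Let $w$ be the winner of the $m$-th menu under $P$. Let $E$ be the event that $(w,w)$ is played in at least half of phase $m$. The regret is linear in $T$ on $E^c$ under $P$, and on $E$ under $P'$. Hence $\Pr_P(E^c)+\Pr_{P'}(E)=O(T^{-1/4})$, with a constant independent of $T$.

Let $\mathrm{KL}$ be the divergence between the laws of the history up to the end of phase $m$. By the Bretagnolle–Huber inequality [16, Thm. 14.2], the same sum of probabilities is at least $\frac12e^{-\mathrm{KL}}$. So $\mathrm{KL}\ge\frac15\log T$ for large $T$. The chain rule gives

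$$
\mathrm{KL}\le\sum_{\{i,j\}\in F}n_{ij}\,\mathrm{kl}\big(P(i,j),P'(i,j)\big).
$$

Since $\mathrm{kl}(\frac12+x,\frac12-x)\le16x^2$ for $|x|\le1/4$, inequality (3) follows. We apply it to finitely many alternatives $P'$, none of which depends on $T$.

**The first term.** Let the menus form a fresh sequence $(A_m)$, and let all absolute gaps equal $\Delta$. Fix $m$ and an item $j\in A_m$ other than its winner. Reorder $A_m$ by moving $j$ to the top.

Adding this order on $A_m$ to $Q_m$ creates no cycle, because no relation of $Q_m$ joins two items of $A_m$. Extend the result to a total order, and let it define $P'$. Then $F=\{\{i,j\}:i\in A_m,\ i\succ j\}$.

These sets $F$ are disjoint for different $(m,j)$, since two items share at most one menu. Every duel of two different items has regret at least $\Delta/2$. So (3) gives

$$
\mathbf E[R_T]\ge\frac{\log T}{160\,\Delta}\sum_m(|A_m|-1).
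$$

Put $M_0=\min\{M,K^2/32\}$. If $M_0<\sqrt{K/2}$, the single menu $[K]$ makes the sum equal to $K-1=\Omega((KM_0)^{2/3})$. Otherwise put

$$
s=\lfloor(K^2/(4M_0))^{1/3}\rfloor\ge2,\qquad d=\lfloor(2M_0^2/K)^{1/3}\rfloor\ge1 .
$$

Take the $2s^2d\le K$ points of $[s]\times[2sd]$, and the $sd^2\le M$ lines $y=ax+b$ with $a\in[d]$ and $b\in[sd]$. Any remaining items are never shown. Each line contains $s$ points, and the sequence is fresh by Lem. 2. The sum is

$$
sd^2(s-1)\ge\tfrac12(sd)^2\ge\tfrac1{32}(KM_0/2)^{2/3}.
$$

In both cases it is $\Omega(\min\{(KM)^{2/3},K^2\})$.

**The second term.** Put $\mu=\min\{\kappa,\sqrt M,\sqrt K\}$ and $q=\min\{M,\lfloor K/2\rfloor\}$, so that $q\ge\mu^2/3$. Call the best $q$ items *leaders*, written $w_1,\dots,w_q$, and call the others *followers*. The gap between a leader and a follower is $\mu\Delta$, and all other gaps are $\Delta$. Menu $m$ consists of $w_m$ and all followers.

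For a follower $j$, let $N_j$ be the sum of $n_{ij}$ over followers $i\succ j$. Consider the order that lists the leaders other than $w_m$, then $j$, then $w_m$, and then the other followers in their original order. Two leaders are never available together, so (3) gives

$$
\mu^2n_{w_mj}+N_j\ge z:=\frac{\log T}{80\Delta^2}\qquad\text{for every } m\in[q].
$$

The duels of two different items in which $j$ is the worse one therefore have expected regret

$$
\mu\Delta N_j+\frac{\mu\Delta}2\sum_{m=1}^qn_{w_mj}
\ge\mu\Delta N_j+\frac{\mu\Delta}6\max\{z-N_j,0\}\ge\frac{\mu\Delta z}6 .
$$

Summing over the at least $K/2$ followers gives $\Omega(K\mu\log T/\Delta)$. The better of the two constructions proves the theorem. ∎

## B Appendix for Sec. 4

### B.1 Proof of Thm. 3

An *incidence* is a pair consisting of a set and one of its items. A *subsystem* is obtained by keeping some items and some sets, and is again fresh. Let $\Lambda$ be the least real number such that every subsystem with $n\ge1$ items, $y\ge1$ sets and $J$ incidences satisfies

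$$
J\le\Lambda(ny)^{2/3}+2n+2y. \tag{4}
$$

Suppose for a contradiction that $\Lambda>10^6$. Pass to a subsystem that attains equality, and rename its parameters $K$, $M$ and $I$. Put $d=I/K$ and $s=I/M$.

Two sets share at most one item, and $r\le1+\binom r2$ for every integer $r\ge0$. Summing over items, and then over sets, gives $I\le K+\binom M2$ and $I\le M+\binom K2$. Since $I>2K+2M$, it follows that $M^2>K$, $K^2>M$ and $I\le K^2$. In particular, $(KM)^{2/3}\ge\max\{K,M\}$. Together with $\Lambda(KM)^{2/3}\le I\le KM$, this gives

$$
s\ge\Lambda,\qquad \Lambda\le d\le\min\{K,M\},\qquad \Lambda^3\le\frac{I^3}{(KM)^2}=\frac{d^2s}M. \tag{5}
$$

**Step 1: many items occur both early and late.** Call the first $\lfloor M/2\rfloor$ sets *early* and the others *late*. Each group has at most $0.51M$ sets. An item is *rich* if it lies in at least $d/50$ early sets and at least $d/50$ late sets.

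Partition the other items into $K_1$ items with fewer than $d/50$ late incidences each, and $K_2$ items with fewer than $d/50$ early incidences each. Apply (4) to the first class with the early sets, and to the second class with the late sets. The items that are not rich carry at most

$$
\frac I{50}+\Lambda(0.51M)^{2/3}\big(K_1^{2/3}+K_2^{2/3}\big)+2K+2M
\le\Big(0.02+0.51^{2/3}\,2^{1/3}+\frac4\Lambda\Big)I\le0.85\,I
$$

incidences.

Let $K'$ be the number of rich items. Applying (4) to them gives $0.15\,I\le(K'/K)^{2/3}I+4I/\Lambda$, so $K'\ge K/20$. The number $I'$ of incidences between rich items and early sets therefore satisfies

$$
I'\ge\frac I{1000}\ge\Big(\frac d{50}\Big)^2. \tag{6}
$$

From now on we consider only rich items, with the partial order $Q$ generated by the early sets. Every late set is an antichain of $Q$. Let $k=2^h$ be the largest power of two not exceeding $s/2000$. Then $k\ge8$ and $k>s/4000$. Let $Z$ be the number of chains of $Q$ with exactly $k-1$ items.

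**Step 2: there are many chains.** Define a walk on the $I'$ incidences $(v,A)$ with $v$ rich and $A$ early, starting from the uniform distribution. If $v$ is the last rich item of $A$, the walk stops. Otherwise let $v'$ be the next rich item of $A$, and move to $(v',A')$, where $A'$ is a uniformly random early set containing $v'$.

At every time, each incidence has probability at most $1/I'$. Indeed, if $v'$ lies in $r$ early sets, then at most $r$ incidences lead to $v'$, and their mass is divided equally among $r$ incidences.

Each move therefore fails with probability at most $M/I'\le1000/s$. With probability at least $1/2$, the walk makes $k-2$ moves and so visits a chain of $k-1$ items.

Two consecutive items determine the set used between them. By (6), any given chain is thus visited with probability at most $(1/I')(50/d)^{k-3}\le(50/d)^{k-1}$. Hence

$$
Z\ge\tfrac12(d/50)^{k-1}. \tag{7}
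$$

**Step 3: few late sets can cover only few rich items.** Suppose that a set of $n\ge1$ rich items meets exactly $y$ late sets. By (4),

$$
nd/50\le\Lambda(ny)^{2/3}+2n+2y .
$$

Since $2n\le nd/100$, it follows that

$$
n\le\max\{400\,y/d,\ (200\Lambda)^3y^2/d^3\}.
$$

By (5) and $k>s/4000$, we have $y\le(ky/M)\cdot4000\,d^2/\Lambda^3$. Substituting this gives

$$
n\le f(y):=\beta\,(1+ky/M)^2,\qquad\beta:=1.28\cdot10^{14}\,d/\Lambda^3. \tag{8}
$$

**Step 4: there are few chains.** Define

$$
G_r(y)=\prod_{i=0}^{r-1}f(y/2^i)^{2^i},
$$

so that $G_0=1$ and $G_r(y)=f(y)\,G_{r-1}(y/2)^2$. Each $G_r$ is nondecreasing and log-concave on $[0,\infty)$.

We claim that a set $X$ of rich items that meets at most $y$ late sets contains at most $G_r(y)$ chains with $2^r-1$ items. For $r=0$ there is only the empty chain.

For $r\ge1$, the middle item $v$ of the chain can be chosen in at most $f(y)$ ways, by (8). Let $X^-$ and $X^+$ be the items of $X$ strictly below and strictly above $v$ in $Q$. Let $y^-$ and $y^+$ be the numbers of late sets that they meet.

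Every item of $X^-$ is comparable with every item of $X^+$. So no late set meets both, and $y^-+y^+\le y$. By induction and log-concavity, the number of ways to complete the chain is at most

$$
G_{r-1}(y^-)\,G_{r-1}(y^+)\le G_{r-1}(y/2)^2 .
$$

This proves the claim.

Apply the claim to all rich items, with $r=h$ and $y=M$. Since $\log_2(1+2^j)\le j+1$ and $\sum_{j\ge1}(j+1)2^{-j}=3$,

$$
Z\le G_h(M)=\beta^{k-1}\prod_{j=1}^h(1+2^j)^{2k/2^j}\le\beta^{k-1}\,2^{6k}. \tag{9}
$$

Finally, $6k+1\le7(k-1)$ for $k\ge8$, so (7) and (9) give $d/50\le2^7\beta$. This means $\Lambda^3\le6400\cdot1.28\cdot10^{14}<10^{18}$, which contradicts $\Lambda>10^6$. ∎

### B.2 Proof of Cor. 4

Let $I$ be the total size. If $a<4$, then $I\le\sum_m2\binom{|A_m|}2\le K^2$. If $a\ge4$, there are at most $I/a$ sets, and Thm. 3 gives $I\le10^6(KI/a)^{2/3}+2K+I/2$. Rearranging proves the claim. ∎

## C Appendix for Sec. 5

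We fix an independent stream of outcomes for each test in advance. Whether a test is accurate then does not depend on when it is run.

### C.1 Proof of Lem. 5

By Hoeffding's inequality, the mean of stage $r$ is within $2^{-r-1}$ of $P(i,j)$, except with probability $\eta/(2r^2)$. These probabilities sum to less than $\eta$.

Suppose that all stage means are this close. Then any declared winner is correct. Moreover, stage $r$ is reached only if $|\Delta(i,j)|\le3\cdot2^{-r}$. Summing the stage lengths over $2^r\le3/|\Delta(i,j)|$ gives the bound. ∎

### C.2 Proof of Thm. 6

With probability at least $1-\delta$, all tests are accurate. Assume this. Then $Q$ agrees with the true order, and Step 3 incurs no regret.

Let $C_m$ be the chain $C$ at the end of phase $m$, whether or not sorting was completed. It is an antichain of $Q$ at the start of that phase, and a chain of $Q$ in all later phases. Hence $C_1,\dots,C_H$ is fresh.

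Each iteration of Step 2 is of one of three kinds.

- It inserts an item. This happens $\sum_m(|C_m|-1)$ times.
- It is interrupted by the end of a phase. This happens at most $H$ times.
- It places $x$ strictly on one side of the median slot. This at least halves the number of linear extensions of $Q$, so it happens at most $\log_2K!$ times.

An iteration involves at most two pairs. So at most $2\sum_m|C_m|+2\log_2K!$ pairs are ever dueled. For $H\le K^2$ we have $H\le(KH)^{2/3}$, and Thm. 3 bounds this number by $O((KH)^{2/3}+K\log K)$. For every $H$, it is also at most $K^2$.

Each test takes $O(\Delta^{-2}\log(K/(\delta\Delta)))$ rounds, and each round has regret at most $\kappa\Delta$. ∎

## D Appendix for Sec. 6

Put $\ell'=\log(KT/\Delta)$, and write "poly" for a quantity bounded by a polynomial in $K$, $M$ and $1/\Delta$. The pilot outcomes are also fixed in advance, independently of the test outcomes.

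Which rounds are free depends only on $\mathcal S_T$. Divide the free rounds of each menu into consecutive *blocks* of $L$ rounds. At most one block of each menu is nonempty but incomplete. The *span* of a nonempty block is the time interval from its first round to its last. Block number $b_S$ of menu $S$ is called *selected*, and the plan of $S$ is computed in its first round.

We use three events.

- $\mathcal E_1$: all tests are accurate.
- $\mathcal E_2$: all pilot means are within $\Delta/2$ of their expectations.
- $\mathcal E_3$: every selected block is empty or complete, and the nonempty selected blocks have disjoint spans.

By Lem. 5, on $\mathcal E_1$ all tests together take at most $N:=c_0K^2\ell'/\Delta^2$ rounds, for an absolute constant $c_0$.

### D.1 Technical lemmas

**Lemma 8.** *We have $\Pr(\mathcal E_1^c)\le1/T$, $\ \Pr(\mathcal E_2^c)\le K^2e^{-\Delta^2\sqrt\ell/2}$ and $\ \Pr(\mathcal E_3^c)\le M^2/B$.*

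**Proof.** The first two bounds follow from Lem. 5, Hoeffding's inequality and union bounds.

The spans of the first $B$ blocks of a menu are disjoint intervals. Two families of at most $B$ disjoint intervals have fewer than $2B$ intersecting pairs. So the selected blocks of two given menus overlap with probability at most $2/B$. A given menu selects its incomplete block with probability at most $1/B$. The total is at most $\big(2\binom M2+M\big)/B=M^2/B$. ∎

**Lemma 9.** *If $N\le L$, then on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ the tests have total regret $O(\Phi\ell'/\Delta)$.*

**Proof.** The pilot order is correct, and $\frac14|\Delta(i,j)|\le g_{ij}\le\frac32|\Delta(i,j)|$. So in every plan $D\ge\Delta/4$, and $\rho$ is a power of two in $[1,6\kappa]$.

Every item of $S\setminus\{w\}$ belongs to one of the sets $A$ or lies below an item of one. A finished plan therefore leaves $\mathrm{top}(S)=\{w\}$, and Rule 4 is never used. By $\mathcal E_3$ and $N\le L$, each plan is finished before the next one is computed.

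A test of $\{w,j\}$ with $j\in A$ takes $O(\ell'/g^2)$ rounds, and a test inside $A$ takes $O(\ell'/D^2)$ rounds. Each of these rounds has regret $O(g)$. In units of $O(\ell'/D)$, a star thus costs at most $1/\rho$ per newly tested pair, and a path costs at most $\rho|A|$.

Fix $D$, and put $\bar M=\min\{M,K^2\}$ and $\mu=\min\{6\kappa,\sqrt M,\sqrt K\}$. We show that the plans with this value of $D$ cost $O((K\bar M)^{2/3}+K\mu)=O(\Phi)$ units. By (2), the following five cases cover all paths and stars.

*(a) Paths.* Fix $\rho$ as well. Each plan has at most one path with these values of $D$ and $\rho$. Its set $A$ is an antichain of $Q$ when the plan is computed, and a chain of $Q$ when any later plan is computed. These sets therefore form a fresh sequence. By (2), their sizes exceed $a=(\rho^2K^2/\bar M)^{1/3}\ge1$. By Cor. 4, they cost

$$
O\big(\rho(K^2/a^2+K)\big)=O\big(\rho^{-1/3}(K\bar M)^{2/3}+K\rho\big).
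$$

Paths require $\rho\le\mu$. Summing over powers of two gives $O((K\bar M)^{2/3}+K\mu)$.

*(b) Stars with $m\le K^2$ and $|A|\le(\rho^2K^2/m)^{1/3}$.* These cost at most

$$
\sum_{m\le\bar M}\sum_\rho\rho^{-1/3}(K^2/m)^{1/3}=O((K\bar M)^{2/3}).
$$

*(c) Stars with $\sqrt m<\rho\le\sqrt K$.* These occur only for $m\le\mu^2$. In plan $m$ they cost at most $K/\sqrt m$ in total, so their overall cost is $O(K\mu)$.

*(d) Stars with $\rho>\sqrt K$.* These occur only if $6\kappa>\sqrt K$, in which case $\mu^2=\min\{M,K\}$. Each plan has fewer than $K$ pairs, and no pair is tested twice. So they cost at most $K\min\{M,K\}/\sqrt K\le K\mu$.

*(e) Stars with $m>K^2$.* These occur only if $\bar M=K^2$. No pair is tested twice, so they cost at most $K^2=(K\bar M)^{2/3}$.

Summing $O(\Phi\ell'/D)$ over the powers of two $D\ge\Delta/4$ proves the lemma. ∎

### D.2 Proof of Thm. 7

Pilot rounds contribute at most $K^2n_0\le K^2+K^4+\ell$ to the regret. On $\mathcal E_1$, Rule 5 has no regret, so all other rounds contribute at most $N+MBL$. On $\mathcal E_1\cap\mathcal E_2$, Rule 2 has no regret either, and this bound improves to $N$. Writing $R^{\rm test}$ for the regret of the tests,

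$$
\mathbf E[R_T]\le K^2n_0+T\Pr(\mathcal E_1^c)+(N+MBL)\Pr(\mathcal E_2^c)+N\Pr(\mathcal E_3^c)
+\mathbf E\big[R^{\rm test}\,\mathbf 1_{\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3}\big].
$$

We have $N\le\ell\cdot\mathrm{poly}$, $B\ge\ell$, $BL=O(\ell^3)$ and $\ell^3e^{-\Delta^2\sqrt\ell/2}=O(\Delta^{-12})$. By Lem. 8, the three middle terms are therefore at most poly.

If $N\le L$, Lem. 9 bounds the last term by $O(\Phi\log T/\Delta)+\mathrm{poly}$. If $N>L$, then $\ell^2<N\le\ell\cdot\mathrm{poly}$. In that case $\ell\le\mathrm{poly}$, and the last term is at most $N\le\mathrm{poly}$. ∎
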